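# Random Relaxation Breaks the $\varepsilon^{-2}$ Barrier for Steepest Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Steepest descent with exact line search needs $\Theta(\varepsilon^{-2})$ iterations in the worst case to find a point with gradient norm below $\varepsilon$. This remains true in two dimensions and with a Lipschitz Hessian. Raydan and Svaiter proposed multiplying the exact step by a uniform random number in $[0,2]$. We prove that this change improves the worst-case exponent on nonconvex functions. In every fixed dimension $d$, the expected number of iterations is $O(\varepsilon^{-2+c})$ for some $c=c(d)>0$. More generally, the improvement depends only on the number of outlying Hessian eigenvalues and on the size of the remaining ones. With one outlier and a sufficiently flat bulk, the bound is $O(\varepsilon^{-7/4})$, the rate of accelerated gradient methods. The algorithm uses no momentum, no memory and no problem parameters.

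## 1 Introduction

Gradient descent with a line search is the most basic method for minimizing a nonconvex loss. It finds an $\varepsilon$-stationary point in $O(\varepsilon^{-2})$ iterations. Cartis, Gould and Toint [5] showed that this exponent is sharp, even for exact line search. When the Hessian is Lipschitz, momentum methods achieve $O(\varepsilon^{-7/4})$ [4, 15].

Experiments suggest that the step length is largely to blame for the slowness of steepest descent. Exact steps lock the iterates into a zigzag [1]. Raydan and Svaiter [20] observed on quadratics that multiplying each exact step by a random factor in $[0,2]$ destroys the zigzag and speeds up the method considerably. See also [7, 9].

This paper asks whether random relaxation improves the *worst-case complexity on nonconvex functions*. An analysis for quadratics would not settle this. On a quadratic, a gradient coordinate that has become exponentially small can stay harmless for a long time. On a general function, the variation of the Hessian refills every coordinate at every step, and long steps amplify these errors.

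We show that the answer is yes. To our knowledge, this is the first bound below $\varepsilon^{-2}$ for the Raydan–Svaiter method on nonconvex functions.

### 1.1 Our Contributions

(Section 2) Every fixed relaxation factor needs $\Omega(\varepsilon^{-2})$ iterations, already on a convex function of two variables with one large Hessian eigenvalue.

(Section 3) Suppose one Hessian eigenvalue may be as large as $L$ in modulus and the others are at most $\ell$. Then random relaxation replaces $L$ in the classical bound by $\sqrt{L(\ell+\sqrt{M\varepsilon})}$, up to a lower-order term. Here $M$ is the Lipschitz constant of the Hessian (Theorem 1).

(Section 4) A polynomial improvement holds for any bounded number of outliers, of either sign, and from every starting point (Theorem 2). In fixed dimension it therefore holds with no spectral assumption.

### 1.2 Related work

**Complexity of finding stationary points** Carmon et al. [4] obtained $\varepsilon^{-7/4}$ up to a logarithm, which Li and Lin [15] removed. Both use momentum and work in any dimension. In fixed dimension, geometric search also beats $\varepsilon^{-2}$ [22, 3]. We do not improve on these oracle complexities. Our results concern steepest descent itself.

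**Line searches and spectral steps** The exact worst-case rate of steepest descent on strongly convex functions is the unaccelerated one [8]. On quadratics, recent papers determine the worst-case asymptotic rate of the Barzilai–Borwein method [23] and prove doubly exponential convergence of cyclic steepest descent [12]. These two methods reuse earlier steps.

**Random step sizes** Inverse step sizes drawn from an arcsine law accelerate gradient descent on quadratics [19, 13] and on separable strongly convex functions [2]. That law is tuned to the extreme curvatures. We take from these works the use of logarithmic potentials. The cancellation behind our Lemma 4.1 is a relative of the equalization property in [2].

**Hessian outliers** Neural network Hessians often have a few outliers and a flat bulk [21, 18]. Such gaps have been exploited with designed schedules [11, 14] and with preconditioning [10]. Analyses of the edge of stability separate an unstable leading coordinate from a slowly varying remainder [16, 6], and we use that decomposition in Section 3. Our potential arguments follow the Foster–Lyapunov method [17].

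## 2 Preliminaries

**Notations:** We write $|\cdot|$ for the Euclidean norm, $g=\nabla f(x)$, and $\kappa=g^\top\nabla^2f(x)g/|g|^2$. A superscript $+$ denotes the value after one step. The letters $c,C$ denote positive constants that may change from line to line.

**Algorithm:** Let $s(x)$ be the smallest $s>0$ with $g^\top\nabla f(x-sg)=0$. At each iteration, draw an independent $\theta\sim\mathrm{Unif}[0,2]$ and set
$$x^+=x-\theta s(x)g .$$
If this would increase $f$, the step is rejected and $x^+=x$. On a strictly convex quadratic no step is rejected, and this is the method of [20]. Let $T_\varepsilon$ be the first $t$ with $|\nabla f(x_t)|<\varepsilon$. Rejected steps count as iterations.

**Assumption 2.1.** The function $f:\mathbb R^d\to\mathbb R$ satisfies $\|\nabla^2f\|\le L$, its Hessian is $M$-Lipschitz, and $f(x_0)-\inf f\le\Delta$. The step $s(x)$ exists at every nonstationary point of $\{f\le f(x_0)\}$, as it does when this set is bounded.

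**Assumption 2.2.** At every point, at most $k$ eigenvalues of $\nabla^2f$ have modulus greater than $\ell$.

The second assumption always holds with $k=d$ and $\ell=0$. Our bounds involve the ratio
$$\gamma=\frac{\ell+\sqrt{M\varepsilon}}{L}+\frac{\varepsilon^2}{L\Delta}.$$

**Normalization:** In the proofs we replace $f(x)$ by $(L/\varepsilon^2)f(\varepsilon x/L)$, which does not change the algorithm. Then
$$L=\varepsilon=1,\qquad \ell\le\gamma,\qquad M\le\gamma^2,\qquad 1/\gamma\le\Delta .$$
We call $x$ *terminal* if $|g|<1$. At any other point, $s(x)\ge1$, and every $\theta\in[1/2,1]$ decreases $f$ by at least $3/8$. This gives the classical bound $\mathbb ET_\varepsilon\le11\Delta$. It therefore suffices to prove our theorems for small $\gamma$.

**Lemma 2.1.** *Let $x$ be nonterminal and $1\le P\le1/\gamma$. Put $R=\min\{P,|g|/\kappa\}$, with $R=P$ if $\kappa\le0$.*

1. *$\mathbb E[f(x)-f(x^+)]\ge R/50$.*
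2. *Suppose $R<P$ and $\gamma P$ is below a small absolute constant. Then $\kappa s(x)=1+O(\gamma^2P^2)$, the trial step has length at most $3R$, and it is rejected only if $\theta\ge2-O(\gamma^2P^2)$.*

We call a nonterminal point *productive* if $R=P$, that is, if $\kappa\le|g|/P$. Without randomness, the method can avoid such points.

**Proposition 2.2.** *Fix $\theta\in(0,2)$ and $L,M,\Delta>0$. For all small $\varepsilon$, there are a convex $f$ on $\mathbb R^2$ and a point $x_0$ satisfying both assumptions, with $k=1$ and $\ell=4\varepsilon^2/\Delta$, for which the method with constant factor $\theta$ has $T_\varepsilon\ge L\Delta/(10\varepsilon^2)$.*

The proofs for this section and the next are in Appendix A.

## 3 A Three-phase Analysis for One Outlier

### 3.1 The Three Phases

We first describe the mechanism informally. Let $u$ be the gradient coordinate along the outlying eigenvector, and let $z$ be the norm of the remainder. The remainder changes slowly, while
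$$u^+\approx u-\theta\,(u^2+z^2)/u .$$

**Phase I:** $|u|\gg z$. Here $u^+\approx(1-\theta)u$, so $u$ decays geometrically.

**Phase II:** $|u|\approx z$. Now $u^+$ is spread over an interval of length about $z$ that contains zero. With probability about $\sqrt\gamma$, it satisfies $|u^+|\le\sqrt\gamma\,z$.

**Phase III:** $|u|\ll z$. The line search sees little curvature and takes a long step. This makes $u$ large again.

Thus a step of size $1/\gamma$ occurs about once in $\gamma^{-1/2}$ iterations.

### 3.2 The Complexity Bound

**Theorem 1.** *Under Assumptions 2.1 and 2.2 with $k=1$, there is an absolute constant $C$ such that*
$$\mathbb ET_\varepsilon\le C\sqrt\gamma\,\frac{L\Delta}{\varepsilon^2}\le C\left(\frac{\sqrt{L\ell}\,\Delta}{\varepsilon^2}+\frac{L^{1/2}M^{1/4}\Delta}{\varepsilon^{7/4}}+\frac{\sqrt{L\Delta}}{\varepsilon}\right).$$

For $\ell\le\sqrt{M\varepsilon}$, the leading term is that of the momentum method in [15].

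## 4 An Analysis for Any Number of Outliers

### 4.1 Main Theorem

**Theorem 2.** *For every $k$ there are $c_k\in(0,1)$ and $C_k<\infty$ such that, under Assumptions 2.1 and 2.2,*
$$\mathbb ET_\varepsilon\le C_k\,\gamma^{c_k}\,\frac{L\Delta}{\varepsilon^2}.$$
*In particular, under Assumption 2.1 alone, $\mathbb ET_\varepsilon=O(\varepsilon^{-2+c_d/2})$ as $\varepsilon\to0$, with a constant depending only on $d,L,M,\Delta$.*

The argument of Section 3 does not extend directly. Cancelling $k$ coordinates to accuracy $P^{-1/2}$ by lucky steps has probability about $P^{-k/2}$ and earns a decrease of about $P$. For $k\ge2$ this gives no polynomial gain. We show that the dynamics itself suppresses all but one of the outlying coordinates, so that only one very lucky step is needed.

### 4.2 The Quadratic Model

Define
$$\phi(r)=\mathbb E\log|1-\theta r|=-1+\Big(1-\frac1{2r}\Big)\log|2r-1|,\qquad \chi(r)=\min\{r,1\}^2 .$$
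The function $\phi$ is locally Hölder continuous. It satisfies $-2\le\phi(r)\le\log(1+r)$ and $|\phi(r)|\le C\log(1+r)$. For $r\le1/10$ we have $-2r\le\phi(r)\le-r$.

Let $A$ be symmetric with spectrum in $[0,\lambda_0]\cup\{1\}$. Write $y(\lambda)$ for the norm of the projection of $y$ onto the eigenspace of $\lambda$, and assume $y(1)>0$. Put
$$\rho=\frac{y^\top Ay}{|y|^2},\qquad W=\frac{y(1)^2}{|y|^2},\qquad V=W^{-2/5},\qquad \alpha=\frac\theta\rho,\qquad y^+=(I-\alpha A)y .$$
We follow a coordinate with eigenvalue $\lambda$ through its corrected logarithm $\log y(\lambda)+\phi(\lambda/\rho)$. The increment of this quantity is
$$\xi=\log|1-\alpha\lambda|-\phi(\lambda/\rho)+\phi(\lambda/\rho^+),$$
which makes sense for every $\lambda>0$.

**Lemma 4.1.** *There are absolute constants $\delta,p_0,C>0$ and $\lambda_*\in(1/2,1)$ such that the following hold for all sufficiently small $\lambda_0$.*

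1. *$\mathbb EV^+\le10+V/2$.*
2. *For $0<\lambda\le\lambda_*$, $\ \mathbb E\xi+\delta\lambda(\mathbb EV^+-V)\le-\delta\lambda V/4$.*
3. *For $0<\lambda\le1$, $\ \mathbb E[e^{p_0|\xi|}V^+]\le CV$, $\ \mathbb E\chi(\lambda/\rho^+)\le C\sqrt\lambda\,V$, and $\mathbb E\xi^2\le C\chi(\lambda/\rho)+C\sqrt\lambda\,V$.*

Larger eigenvalues can be compared directly with the eigenvalue $1$.

**Lemma 4.2.** *Let $r\ge1$, $\lambda\ge\lambda_*$, and $Y=\log|(1-\theta r\lambda)/(1-\theta r)|$. For all $p>0$ below an absolute constant,*
$$\mathbb Ee^{pY}\le1-cp(1-\lambda)\ \text{ if }\lambda<1,\qquad \mathbb Ee^{-pY}\le1-cp\min\{1,\lambda-1\}\ \text{ if }\lambda>1 .$$

Both lemmas are proved in Appendix B.

### 4.3 The Proof Sketch

We freeze the Hessian over an epoch and round it so that distinct eigenvalues are $1/n$ apart. A few moderately lucky steps single out one positive eigenvalue, which we rescale to $1$. The remaining positive eigenvalues fall into three groups.

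- A coordinate above $1$ either stays tiny or takes over the leading role. The latter happens fewer than $k$ times.
- A coordinate in $(\lambda_0,1)$ decays and stays small.
- A coordinate in $(0,\lambda_0]$ may be revived by the nonquadratic errors. Its logarithm behaves like a supermartingale reflected at a very low level, so it spends only a small fraction of the time near the top of its range.

Consequently, with probability $n^{-b}$ and within $n^b$ steps, all but one of these coordinates are below $n^{-q}$. The exponent $b$ does not depend on $q$. One more step then yields a decrease of order $n^q$ with probability of order $n^{-q/2}$. Taking $q>4b$ gives a polynomial gain. The full proof is in Appendix C.

## 5 Discussions and Open Problems

Our exponent $c_k$ is very small for $k\ge2$, and we have not optimized it. We do not know whether $c_k=1/2$ is possible, or whether any positive exponent works uniformly in $k$. We count iterations and treat the line search as an oracle. Extending the analysis to inexact line searches and to stochastic gradients would bring it closer to neural network training.

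## References

[1] H. Akaike. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Ann. Inst. Statist. Math.*, 1959.

[2] J. Altschuler, P. Parrilo. Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule. arXiv:2412.05790.

[3] S. Bubeck, D. Mikulincer. How to trap a gradient flow. COLT, 2020.

[4] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. "Convex until proven guilty": dimension-free acceleration of gradient descent on non-convex functions. ICML, 2017.

[5] C. Cartis, N. Gould, Ph. Toint. On the complexity of the steepest-descent with exact linesearches. Technical report, 2012.

[6] A. Damian, E. Nichani, J. Lee. Self-stabilization: the implicit bias of gradient descent at the edge of stability. ICLR, 2023.

[7] R. De Asmundis, D. di Serafino, F. Riccio, G. Toraldo. On spectral properties of steepest descent methods. *IMA J. Numer. Anal.*, 2013.

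[8] E. de Klerk, F. Glineur, A. Taylor. On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions. arXiv:1606.09365.

[9] K. van den Doel, U. Ascher. The chaotic nature of faster gradient descent methods. *J. Sci. Comput.*, 2012.

[10] N. Doikov, S. Stich, M. Jaggi. Spectral preconditioning for gradient methods on graded non-convex functions. ICML, 2024.

[11] B. Goujaud, D. Scieur, A. Dieuleveut, A. Taylor, F. Pedregosa. Super-acceleration with cyclical step-sizes. AISTATS, 2022.

[12] R. Gu. Doubly exponential convergence of the cyclic steepest descent method for strictly convex quadratics in arbitrary dimensions. arXiv:2609.25800.

[13] Z. Kalousek. Steepest descent method with random step lengths. *Found. Comput. Math.*, 2017.

[14] J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, H. Yuan. Big-step-little-step: efficient gradient methods for objectives with multiple scales. COLT, 2022.

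[15] H. Li, Z. Lin. Restarted nonconvex accelerated gradient descent: no more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. ICML, 2022.

[16] Z. Li, Z. Wang, J. Li. Analyzing sharpness along GD trajectory: progressive sharpening and edge of stability. NeurIPS, 2022.

[17] S. Meyn, R. Tweedie. *Markov Chains and Stochastic Stability*. Springer, 1993.

[18] V. Papyan. Measurements of three-level hierarchical structure in the outliers in the spectrum of deepnet Hessians. ICML, 2019.

[19] L. Pronzato, A. Zhigljavsky. Gradient algorithms for quadratic optimization with fast convergence rates. *Comput. Optim. Appl.*, 2011.

[20] M. Raydan, B. Svaiter. Relaxed steepest descent and Cauchy–Barzilai–Borwein method. *Comput. Optim. Appl.*, 2002.

[21] L. Sagun, L. Bottou, Y. LeCun. Eigenvalues of the Hessian in deep learning: singularity and beyond. arXiv:1611.07476.

[22] S. Vavasis. Black-box complexity of local minimization. *SIAM J. Optim.*, 1993.

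[23] S. Yang, Y.-X. Yuan. The sharp worst-case asymptotic rate of the Barzilai–Borwein method in $\mathbb R^d$ and Hilbert spaces. arXiv:2608.07839.

## A Proofs for Sections 2 and 3

**Proof of Lemma 2.1.** At distance $r\le R/2$ in the direction $-g$, the slope of $f$ is at most $-|g|+\kappa r+\gamma^2r^2/2\le-3/8$. Hence $s(x)|g|\ge R/2$. The function decreases along the ray up to $s(x)$, so every $\theta\in[1/2,1]$ gains at least $3R/32$. This event has probability $1/4$, which proves part 1.

If $R<P$, then for $0\le s\le3/\kappa$ we have $\gamma^2s^2|g|\le9\gamma^2P^2$, and so
$$g^\top\nabla f(x-sg)/|g|^2=1-\kappa s+O(\gamma^2P^2).$$
This locates $s(x)$ and gives $2s(x)\le3/\kappa$. Integrating,
$$f(x)-f(x-sg)=s|g|^2\big(1-\kappa s/2+O(\gamma^2P^2)\big),$$
which proves the claim about rejection. ∎

**Proof of Proposition 2.2.** Work in normalized units and put $S=\Delta/4$. Let $f(u,v)=u^2/2+h(v)$ with $h'(v)=-1+\psi(v/S-1)$, where $\psi(r)=r^2/(1+r)$ for $r\ge0$ and $\psi(r)=0$ otherwise. Then $0\le h''\le1/S$, the function $h''$ is $2/S^2$-Lipschitz, and $h(0)-\min h\le3S$. In the original units the Hessian is $O(\varepsilon^3)$-Lipschitz.

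Start at $v=0$ with $u^2/(1+u^2)=\theta/2$. The assumptions hold for small $\varepsilon$. While $v+2/\theta\le S$, we have $s(x)=2/\theta$, and a step maps $(u,v)$ to $(-u,v+2)$. The gradient norm exceeds $1$ throughout. Thus $T_\varepsilon\ge S/2-1/\theta\ge\Delta/10$. ∎

**Proof of Theorem 1.** Let $P=c_0/\gamma\ge1$, with $c_0$ a small absolute constant. Start an epoch at a nonterminal point and restart the time index. Let $\tau$ be the first $t$ such that $x_t$ is terminal or $\sum_{i\le t}R_i\ge P$. Since $R_i\ge1$, we have $\tau\le P$. We claim that
$$\mathbb E\tau\le C\sqrt P. \tag{1}$$

Assume $\tau>0$. Let $(\lambda,v)$ be an eigenpair of largest modulus of the initial Hessian, with $|v|=1$. By Lemma 2.1, all trial steps before $\tau$ stay within distance $3P$ of the start. There the Hessian is within $2\gamma$ of $\lambda vv^\top$.

Put $u_t=v^\top g_t$, $z_t=|g_t-u_tv|$ and $\bar z=\max\{1,z_0\}$. For $t\le\tau$ we have $|z_t-z_0|\le6c_0$. Therefore $z_t\le2\bar z$, and $|g_t|\ge\bar z/2$ whenever $x_t$ is nonterminal.

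Fix $t<\tau$ and drop the index. Since $\kappa>\gamma/c_0$, we have $\lambda u^2/|g|^2=(1+O(c_0))\kappa$. In particular, $\lambda>0$ and $\gamma|g|=O(c_0)\lambda|u|$. The trial coordinate $u(\theta)=v^\top\nabla f(x-\theta s(x)g)$ therefore satisfies
$$u'(\theta)=-(1+O(c_0))\,|g|^2/u\qquad(0\le\theta\le2). \tag{2}$$

Let $w=|u|/\bar z$. The ratio $|g|^2/(|u|\bar z)$ lies between $1/2$ and $w+4/w$. By (2), the variable $u(\theta)/\bar z$ has a bounded density, and its modulus is at most $w|1-\theta|+Cc_0w+C/w$. Rejection has probability $O(c_0^2)$. Hence
$$\mathbb E\sqrt{w^+}\le\big(\tfrac23+O(\sqrt{c_0})\big)\sqrt w+\frac C{\sqrt w},\qquad \mathbb E\frac1{\sqrt{w^+}}\le C+\frac{O(c_0^2)}{\sqrt w}.$$
For a large absolute $B$, the function $U=\sqrt w+B/\sqrt w$ thus satisfies $\mathbb EU^+\le\frac34U+C'$. Initially $1/(3\sqrt P)\le w\le P$, so $U_0\le C\sqrt P$. Summing gives
$$\mathbb E\sum_{t<\tau}U_t\le C\sqrt P+4C'\,\mathbb E\tau .$$
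The expected number of $t<\tau$ with $U_t>8C'$ is therefore at most $\mathbb E\tau/2+C\sqrt P$.

At any other $t<\tau$, $w$ is bounded above and below by constants. By (2), $u(\theta)$ vanishes at some $\theta\le1+O(c_0)$. With probability at least $c/\sqrt P$, the step is accepted and $|u^+|\le\bar z/(4\sqrt P)$. The next point is then terminal or has $\kappa^+\le1/(4P)+2\gamma\le1/P$. In both cases $\tau=t+1$. The expected number of such times is at most $\sqrt P/c$, and (1) follows.

If $x_\tau$ is nonterminal, end the epoch after one more step. By Lemma 2.1, the quantity
$$f-\inf f+\frac P{50}\,\mathbf 1\{\text{no terminal point so far}\}$$
drops by at least $P/50$ in expectation in each epoch. Summing over epochs,
$$\mathbb ET_\varepsilon\le C\sqrt P\,(\Delta/P+1)\le C\sqrt\gamma\,\Delta,$$
where we used $1/\gamma\le\Delta$. ∎

## B Proofs for the Quadratic Model

Normalize $|y|=1$, and put $\nu=y^\top A^2y/y^\top Ay$ and $\omega=y^\top A^3y/y^\top A^2y$. Then
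$$W\le\rho\le\nu\le\omega\le1,\qquad \mu:=\sqrt{\nu\omega}\ge(\rho\nu\omega)^{1/3}\ge W^{1/3}.$$
We have $\rho^+=S_1(\alpha)/S_0(\alpha)$, where
$$S_0(\alpha)=1-2\rho\alpha+\rho\nu\alpha^2,\qquad S_1(\alpha)=\rho\nu\omega(\alpha-1/\omega)^2+\rho(1-\nu/\omega).$$
Since $S_0\le3+2\rho\nu(\alpha-1/\omega)^2$, putting $\theta_0=\rho/\omega$ gives
$$\frac1{\rho^+}\le\frac2\omega+\frac{3\rho}{\mu^2(\theta-\theta_0)^2}\le\frac{11}{\omega(\theta-\theta_0)^2}. \tag{3}$$
Define
$$G(x)=\mathbb E\log|1-x/\rho^+|,\qquad \Gamma(\lambda)=\mathbb E\xi=\mathbb E\phi(\lambda/\rho^+)=\frac1{2\lambda}\int_0^{2\lambda}G(x)\,dx .$$
These functions depend on $y$ only through $(\rho,\nu,\omega)$.

### B.1 The drift

**Lemma B.1.** *If $\nu=\omega=1$, then $\Gamma(\lambda)\le-\lambda/96$ for $0<\lambda\le1/2$.*

*Proof.* If $\rho=1$, then $\Gamma(\lambda)=\phi(\lambda)\le-\lambda$. Otherwise put $u=\sqrt{\rho/(1-\rho)}$ and $v=u+2/u$. Then $1/\rho^+=1+s^{-2}$, where $s=u(1-\alpha)$ is uniform on $[-v,u]$. Note that
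$$uv\ge2,\qquad u+v\ge4,\qquad v(u+v)\ge6+4\sqrt2 .$$
For $0<x<1$, let $a=\sqrt{x/(1-x)}$ and $I(S)=\int_0^S\log|1-a^2/s^2|\,ds$. Then
$$G(x)=\log(1-x)+\frac{I(u)+I(v)}{u+v}.$$
We use two bounds:
$$I(S)\le\frac{16a}9,\qquad I(S)\le\frac{3a^2}{2S}. \tag{4}$$
The first holds because $I$ is maximal at $S=a/\sqrt2$, where it equals $a\log(3+2\sqrt2)$.

For the second, write $I(S)=Sh(a/S)$, with $h(r)=(1+r)\log(1+r)+(1-r)\log|1-r|$. For $r\le1$,
$$h(r)=\sum_{j\ge1}\frac{r^{2j}}{j(2j-1)}\le(2\log2)r^2 .$$
For $r=1+t>1$, expand $(2+t)\log(2+t)$ to second order and bound $-t\log t$ by its tangent at $1/10$. This gives
$$h(r)\le2\log2+0.1+t\log20+t^2/4\le\tfrac32(1+t)^2 .$$

For $x\le1/2$, the second bound in (4) gives $G(x)\le\log(1-x)+\frac34a^2=\sum_{j\ge1}(\frac34-\frac1j)x^j$. Hence, for $X\le1/2$,
$$\int_0^XG\le X^2\Big(-\frac18+\frac5{48}\cdot\frac X{1-X}\Big)\le-\frac{X^2}{48}. \tag{5}$$

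For $1/2\le x\le9/10$, apply the first bound to $I(u)$ and the second to $I(v)$:
$$G(x)\le-\log(1+a^2)+\tfrac49a+0.13a^2 .$$
The right side is convex in $a\ge1$ and negative at $a=1$. Its integral over this range of $x$ is at most
$$-0.5163+\tfrac49\big(\arctan3-\tfrac\pi4+\tfrac15\big)+0.13\big(\log5-\tfrac25\big)<-0.064 .$$

For $9/10\le x\le1$, use $|1-x-x/s^2|\le\max\{1/4,s^{-2}\}$. The density of $s$ is at most $1/4$, so $G(x)\le2-\log4<0.62$.

On $[1/2,1]$, $G$ thus has a majorant that is first negative, then positive, and has negative integral. So $\int_{1/2}^XG\le0$ for all $X\in[1/2,1]$. Together with (5), this gives $\int_0^XG\le-X^2/192$ for all $X\le1$. Take $X=2\lambda$. ∎

**Lemma B.2.** *Always $\Gamma(\lambda)\le C\lambda W^{-1/3}$. Moreover, for each $\eta>0$ there is $\lambda_*\in(1/2,1)$ such that, for sufficiently small $\lambda_0$, we have $\Gamma(\lambda)\le-\lambda/200$ whenever $W\ge\eta$ and $\lambda\le\lambda_*$.*

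*Proof.* If $x\ge\rho/4$, then (3) and $\int_{\mathbb R}\log(1+a^2/s^2)\,ds=2\pi a$ give
$$G(x)\le2x/\omega+\pi\sqrt{3x\rho}/\mu\le Cx/\mu .$$

Now let $0\le x\le\rho/4$, and let $r_1,r_2$ be the roots of
$$S_1-xS_0=(\rho-x)-2\rho(\nu-x)\alpha+\rho\nu(\omega-x)\alpha^2 .$$
Their sum lies in $(0,2/\mu]$ and their product in $[3/(4\mu^2),1/\mu^2]$. So both lie in
$$\Omega=\{r:\operatorname{Re}r>0,\ \tfrac12\le\mu|r|\le\tfrac32\}.$$
For $r\in\Omega$, direct integration gives
$$\mathbb E\log|\alpha-r|=\frac\rho2\big(\pi|\operatorname{Im}r|+\operatorname{Re}H(r)\big),\qquad H(r)=r\log r+\Big(\frac2\rho-r\Big)\log\Big(\frac2\rho-r\Big)-\frac2\rho .$$
The sum $H(r_1)+H(r_2)$ is analytic in the coefficients of the quadratic. Differentiating it in $x$, we obtain
$$G(x)=\pi\rho\big(|\operatorname{Im}r_1(x)|-|\operatorname{Im}r_1(0)|\big)+\int_0^xJ,\qquad J(x)=\frac1{\omega-x}\Big(\frac{(S_0H')[r_1,r_2]}{2\nu}-1\Big). \tag{6}$$
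Here $F[r_1,r_2]$ is the divided difference, equal to $F'(r_1)$ at a double root.

On $\Omega$ we have $|S_0|\le C$, $|S_0'|\le C\rho$, $|H'|\le C\mu/\rho$ and $|H''|\le C\mu$. The roots are joined in $\Omega$ by a segment or arc of length at most $\frac\pi2|r_1-r_2|$. Hence $|J|\le C/\mu$.

Since $S_0\ge0$, we have $\min(S_1-xS_0)\le\min S_1$ on the real line. Therefore
$$|\operatorname{Im}r_1(x)|^2\le\frac{|\operatorname{Im}r_1(0)|^2}{1-x/\omega},\qquad|\operatorname{Im}r_1(0)|^2=\frac{1-\nu/\omega}{\mu^2}.$$
The first term of (6) is thus at most $\pi x\sqrt{1-\nu/\omega}/\omega$, and it vanishes when $\nu=\omega=1$. This proves $G(x)\le Cx/\mu$ for all $x$, and with it the first claim.

If $W\ge\eta$, then $\rho\ge\eta$ and $1-\nu\le\lambda_0/\eta$. Compare $(\rho,\nu,\omega)$ with $(\rho,1,1)$ on the compact set $\eta\le\rho\le\nu\le\omega\le1$. The function $J$ is uniformly continuous for $x\le\eta/4$. By (6) and Lemma B.1,
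$$\Gamma(\lambda)\le\big(-\tfrac1{96}+o(1)\big)\lambda\qquad\text{as }\lambda_0\to0,$$
uniformly for $\lambda\le\eta/8$. For $\lambda\in[\eta/8,1]$, $\Gamma$ is jointly continuous in $(\lambda,\rho,\nu,\omega)$, because (3) gives uniform integrability. Lemma B.1 and uniform continuity then give the second claim, with $\lambda_*$ slightly above $1/2$. ∎

### B.2 Proof of Lemma 4.1

Since $S_0\le5/\rho$ and $W^+=W(1-\alpha)^2/S_0$,
$$V^+\le(5\rho/W)^{2/5}|\theta-\rho|^{-4/5}. \tag{7}$$
Using $\rho\le W+\lambda_0$, we get $\mathbb EV^+\le10(1+\lambda_0^{2/5}V)$. This proves part 1.

Take $\delta=1/2000$. Choose $\eta$ so that $CW^{-1/3}+1/200\le\delta V/4$ for $W<\eta$, with $C$ from Lemma B.2. That lemma then gives $\mathbb E\xi\le\lambda(-1/200+\delta V/4)$ for every $W$. Adding part 1 proves part 2.

For real $t$, the centered variable $X_t=\log|\theta-t|-\mathbb E\log|\theta-t|$ satisfies
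$$|X_t|\le C+\max\{0,-\log|\theta-t|\},\qquad\mathbb EX_t^2\le C\min\{1,t^{-2}\}. \tag{8}$$
We have $\xi=X_{\rho/\lambda}+\phi(\lambda/\rho^+)$. By (3) and (8), $\|e^{p_0|\xi|}\|_{L^9}\le C\rho^{-2/5}$ for a small absolute $p_0$. By (7), $\|V^+\|_{L^{9/8}}\le C\rho^{2/5}V$. Hölder's inequality gives the first bound in part 3.

The other two bounds follow from (8) and from the following consequence of (3):
$$\mathbb E\log^2(1+\lambda/\rho^+)\le C\sqrt{\lambda/\omega}\le C\sqrt\lambda\,V. \qquad∎$$

### B.3 Proof of Lemma 4.2

We have $\mathbb EY=\phi(\lambda r)-\phi(r)$, and
$$t\phi'(t)=1+\frac{\log(2t-1)}{2t}\ge\frac16\qquad(t\ge2/3).$$
Also, $\phi(t)\le-1-c$ for $\lambda_*\le t\le2/3$, while $\phi(r)\ge-1$. So $\mathbb EY$ has the sign of $\lambda-1$ and modulus at least $c\beta$, where $\beta=\min\{1,|\lambda-1|\}$.

It now suffices to show that $\bar Y=Y-\mathbb EY$ satisfies $\mathbb E[\bar Y^2e^{|\bar Y|/4}]\le C\beta$. Indeed, this gives $\mathbb Ee^{\pm p\bar Y}\le1+Cp^2\beta$, and the lemma follows for small $p$.

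For $\lambda\ge2$, the bound follows from (8). For $\lambda\le2$, put $\alpha=\theta r$. Then
$$|Y|\le\log\Big(1+2\beta+\frac{2\beta}{\min\{|1-\alpha|,|1-\lambda\alpha|\}}\Big).$$
The density of $\alpha$ is at most $1/2$, and $\int_0^\infty(1+1/s)^{1/4}\log^2(1+1/s)\,ds$ is finite. Hence $\mathbb E[Y^2e^{|Y|/4}]\le C\beta$, and centering changes only the constant. ∎

## C Proof of Theorem 2

The constants are chosen in the following order.

1. The numbers $\lambda_0,p$ and the exponents $a,a_1,b,b',B$, all depending only on $k$.
2. The exponent $q$.
3. The exponent $Q\ge10q$.
4. An upper bound on $\gamma$, which makes the number $n$ below as large as needed.

We put $P=n^q$. A quantity is *negligible* if it is $O(n^{-cQ})$, with $c>0$ independent of $q$ and $Q$. For large $Q$, it remains negligible after multiplication by a fixed power of $P$.

### C.1 Reduction to a perturbed quadratic

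Start an epoch at a nonterminal point. List $0$ and the outliers of the Hessian in increasing order. There are at most $k$ consecutive gaps. So one of the $k+1$ intervals $(\gamma^{Q^{-i}},\gamma^{Q^{-i-1}})$, $0\le i\le k$, contains no gap length. Write this interval as $(n^{-Q},n^{-1})$. Then
$$\gamma^{-Q^{-k-1}}\le n\le\gamma^{-1/Q}. \tag{9}$$

Merge each chain of listed points with gaps at most $n^{-Q}$ into one of its members, choosing $0$ when possible. Replace the bulk eigenvalues by $0$. The resulting matrix $A$ is within $kn^{-Q}$ of the Hessian. Distinct points of $\operatorname{spec}A\cup\{0\}$ are at least $1/n$ apart.

Call a point *favorable* if it is terminal or productive. We will prove the following.

**Proposition C.1.** *There is $b=b(k)$ such that, for $q\ge3b$ and for $Q,n$ large enough, a favorable point is visited within $n^b$ steps with probability at least $n^{-b}P^{-1/2}$.*

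At an unfavorable point, $1\le|g|<P$ and $\kappa>1/P$. During the first $P$ steps from such points, the iterates move by at most $3P^2$. The Hessian therefore stays within $(k+1)n^{-Q}$ of $A$. By Lemma 2.1,
$$g_{t+1}=(I-\alpha_tA)g_t+e_t,\qquad|e_t|\le n^{-Q/2},\qquad0\le\alpha_t\le3P. \tag{10}$$
Moreover, the conditional law of $\alpha_t$ is within $n^{-Q/2}$ in total variation of $\mathrm{Unif}[0,2/\rho(g_t)]$, where $\rho(g)=g^\top Ag/|g|^2$.

**Negative eigenvalues.** Call a point *unstable* if $g(\lambda)\ge n^{-Q/4}$ for some $\lambda<0$. Up to a negligible relative error, each later step multiplies this coordinate by at least $1+\alpha_t/n$. Also, $\alpha_t\ge1$ with conditional probability at least $0.49$. The coordinate cannot reach $P$ before a favorable point is visited. So from an unstable point, a favorable one is visited within $n^2$ steps with probability at least $1/2$.

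Call a point *good* if it is favorable or unstable. Before a good point, we discard the negative eigenspaces. The remaining vector, still denoted $g$, has norm at least $1/2$. It satisfies (10) and the total variation bound, with both errors at most
$$\zeta=n^{-Q/3}.$$

### C.2 Balancing the gradient

Let $g_>$ be the projection of $g$ onto the positive eigenspaces. Put $\mathcal E(g)=\sum_{\lambda>0}g(\lambda)^2/\lambda$, so that $|g_>|^2\le\mathcal E\le n|g_>|^2$. An exact step with $\alpha=\theta/\rho$ gives
$$\mathcal E^+-\mathcal E=\alpha\big(\theta|g|^2-2|g_>|^2\big)\le2\alpha\,g(0)^2. \tag{11}$$

**Lemma C.2.** *With probability at least $1/3$, within $n^2+1$ steps the method visits a good point or a point with $n^{-4}g(0)\le|g_>|\le2g(0)$.*

*Proof.* Suppose $|g_>|<g(0)/n$. With probability at least $0.49$, we have $\alpha\ge g(0)^2/|g_>|^2\ge n^2$. Every positive coordinate is then multiplied by at least $\alpha/(2n)$, so afterwards $|g_>|\ge g(0)/3$.

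It remains to treat $|g_>|>2g(0)$. While this holds, the equality in (11) gives $\mathbb E\mathcal E^+\le(1-1/(3n))\mathcal E$ up to a negligible error, and $1/5\le\mathcal E\le nP^2$. So with probability $1-o(1)$, this regime ends within $n^2$ steps.

The probability that any of these steps has $|1-\alpha\lambda|\le n^{-4}$ for a positive eigenvalue is $O(k/n)$. Otherwise, $|g_>|\ge n^{-4}g(0)$ when the regime ends. ∎

In the second case of the lemma, $z=g(0)\ge1/5$. Set $y_t=g_t/z$ from then on. For the rest of the epoch, $y_t(0)$ differs negligibly from $1$, and the errors in (10) are at most $5\zeta$. We name two kinds of state, each associated with a positive eigenvalue $\Lambda$.

- A *$(\Lambda,b)$-state* has $y(\Lambda)\ge n^{-b}$ and $|y|\le n^b$. Lemma C.2 supplies one with $b=5$.
- A *clean state* has $y(\Lambda)$ between two fixed positive absolute constants, and $y(\lambda)\le1/P$ for every other positive eigenvalue.

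### C.3 One round

**Lemma C.3.** *For each $b$ there is $b'=b'(b,k)$ such that the following holds for $q\ge3b'$ and for $Q,n$ large enough. From a $(\Lambda,b)$-state, with probability at least $n^{-b'}$ and within $n^{b'}$ steps, the method visits a good point, a clean state, or a $(\Lambda',b')$-state with $\Lambda'>\Lambda$.*

*Proof.* We stop whenever a good point appears.

**Step 1: Isolating $\Lambda$.** Put $a=b+k+2$ and $a_1=a+b+k+1$. The exponent $B\ge a$ will be fixed in Step 3. Go through the positive eigenvalues in decreasing order. For each $\lambda$, require one step with
$$1-\alpha\lambda\in[\beta_\lambda,2\beta_\lambda],\qquad\beta_\Lambda=n^{-a},\qquad\beta_\lambda=n^{-B}\quad(\lambda\ne\Lambda).$$
Such a step multiplies every other positive coordinate by a factor in $[1/(2n),n]$.

Coordinates already treated stay below $3n^{-2}$. So $\rho\le3\lambda/2$ when the turn of $\lambda$ comes, and the required interval lies in $[0,2/\rho]$. Throughout, $y(\Lambda)\ge n^{-a_1}$ and $|y|\le2n^{b+k}$. Thus $\rho$ is at least a fixed negative power of $n$. The whole sequence has probability at least $n^{-C(b,k,B)}$.

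At its end, $n^{-a_1}\le y(\Lambda)\le1$, and all other positive coordinates are at most $3n^{b+k-B}$. Restart time here. Divide $A$ by $\Lambda$ and multiply the step sizes by $\Lambda$. Now $\Lambda=1$, the eigenvalues are at most $n$, and they remain $1/n$ apart.

**Step 2: Coupling to the model.** Call an eigenvalue *low* if it lies in $(0,\lambda_0]$, *middle* if it lies in $(\lambda_0,1)$, and *high* if it exceeds $1$. Let $\hat y$ be the projection of $y$ onto the eigenvalues in $[0,\lambda_0]\cup\{1\}$. From now on, $\rho,W,V$ refer to $\hat y$. Put $N=n^{a_1+2}$, and note that $V_0\le n^{a_1}$. We will take $b'\ge a_1+2$, so that $P\ge N^3$.

Suppose $W_t\ge N^{-3}$ and all middle and high coordinates are at most $N^{-4}$. Then the Rayleigh quotients of $y_t$ and $\hat y_t$ have ratio $1+O(N^{-4})$. We can therefore couple $\alpha_t$ with $\theta_t/\rho_t$, where $\theta_t$ is uniform and independent of the past, so that the two differ with conditional probability $O(N^{-4})$. Put
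$$y_t^+=(I-\theta_tA/\rho_t)y_t .$$
When the coupling succeeds, $|y_{t+1}-y_t^+|\le5\zeta$.

Let $\sigma$ be the minimum of $2N$ and the first time $t$ at which one of the following occurs.

- A good point is visited.
- *Takeover:* a high coordinate exceeds $N^{-4}$.
- *Failure:* the last coupling failed, or $W_t<N^{-3}$, or a middle coordinate exceeds $N^{-4}$, or $t\ge n^2$ and a middle coordinate exceeds $1/P$.

Before $\sigma$, the model steps are at most $2N^3$. Applying (11) to $\hat y$ gives
$$|y_t|,\ |y_t^+|\le4N^2\qquad(t<\sigma). \tag{12}$$
So for large $b'$, a takeover without failure produces a $(\Lambda',b')$-state for a larger eigenvalue.

We will use several nonnegative potentials $\Phi$. For each of them, $\Phi(y_{t+1})-\Phi(y_t^+)$ is negligible on the event $\{t+1<\sigma\}$. Except where noted, this holds because $\Phi$ is Hölder continuous with constant $n^{O(1)}$ on the region where $y(0)\ge1/2$, $y(1)\ge N^{-2}$ and $|y|\le5N^2$. Since $\Phi\ge0$, it follows that for every stopping time $\tau\le\sigma$,
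$$\mathbb E[\Phi(y_{t+1});\,t+1<\tau]\le\mathbb E[\Phi(y_t^+);\,t<\tau]+\text{negligible}. \tag{13}$$
We may therefore sum the drift inequalities of the model up to such stopping times.

**Step 3: Failure has probability $o(1)$.** The coupling fails with total probability $O(N^{-3})$. Lemma 4.1(1) and (13) give
$$\mathbb E\sum_{t<\sigma}V_t\le41N,\qquad\mathbb E\sum_{t<\sigma}V_t^+\le41N. \tag{14}$$
A failure through $W$ requires $V_t^+\ge N^{6/5}/2$ for some $t<\sigma$. This has probability $O(N^{-1/5})$.

For a middle eigenvalue, define
$$\Phi=\begin{cases}y(\lambda)^pe^{p\phi(\lambda/\rho)}(1+p\delta\lambda V),&\lambda\le\lambda_*,\\[2pt](y(\lambda)/y(1))^p,&\lambda>\lambda_*.\end{cases}$$
In the first case, parts 2 and 3 of Lemma 4.1 give, for $p\le p_0/2$,
$$\mathbb E\big[e^{p\xi}(1+p\delta\lambda V^+)\big]\le1+p\delta\lambda V-p\delta\lambda V/4+Cp^2V .$$
In the second case, Lemma 4.2 applies with $r=1/\rho$. For $p$ small in terms of $\lambda_0$, both cases give $\mathbb E\Phi^+\le(1-c/n)\Phi$.

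By (12), $\Phi(y_t^+)\ge N^{-3}y_t^+(\lambda)^p$. Initially, $\Phi(y_0)\le N^3(3n^{b+k-B})^p$. Hence
$$\mathbb E[y_t^+(\lambda)^p;\,t<\sigma]\le N^6(3n^{b+k-B})^pe^{-ct/n}+\text{negligible}.$$
Fix $B$ so large that Markov's inequality, summed over $t<2N$, gives probability $o(1)$ for the threshold $N^{-4}$. This choice does not involve $q$. For $t\ge n^2-1$, the first term is exponentially small in $n$. So the threshold $1/P$ is also exceeded with probability $o(1)$.

**Step 4: Many times are regular.** Call $t$ *regular* if $\eta_1\le W_t\le8/9$, where $\eta_1$ is a small absolute constant. Let $\tau$ be the minimum of $\sigma$, $N$, and the first regular $t\ge n^2$ at which all low coordinates are at most $1/P$.

By Jensen's inequality, the potential $\log(|\hat y|^2/y(0)^2)$ has drift at most
$$\log\mathbb ES_0=\log\Big(\frac{4\nu}{3\rho}-1\Big)\le-\log2+\log\frac3W\cdot\mathbf 1\{W\le8/9\}.$$
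For $W<\eta_1$, we have $\log(3/W)\le C\eta_1^{1/5}V$. By (14), we can fix $\eta_1$ so that
$$\mathbb E\tau\le N/10+C\,\mathbb E\#\{t<\tau:t\text{ is regular}\}. \tag{15}$$

**Step 5: Low coordinates are seldom large.** Call a regular time $t\in[n^2,\tau)$ *$\lambda$-critical* if $\lambda$ is the largest low eigenvalue with $y_t(\lambda)>1/P$. Every regular time in this range is critical for some $\lambda$. Fix a low $\lambda$, and put
$$Z=\log y(\lambda)+\phi(\lambda/\rho),\qquad D=2\log P,\qquad K=\tfrac12\log(1/\zeta).$$
Thus $D/K=12q/Q$, and we may assume $K\ge2D$. At a $\lambda$-critical time, (12) gives $|Z|\le D-1$. We claim that at such a time also
$$\Pr\{1/25\le|\xi|\le1\}\ge c\sqrt\lambda. \tag{16}$$

To see this, consider model steps $\alpha\in[0,1]$. They multiply the coordinates in $[0,\lambda_0]$ by factors in $[1-\lambda_0,1]$. The Rayleigh quotient of these coordinates is at most $2\lambda$ after the step, and
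$$\frac{W^+}{1-W^+}=(1+O(\lambda_0))(1-\alpha)^2\frac W{1-W}.$$
For small $\lambda_0$, it follows that $W^+\in[10\lambda,18\lambda]$ on an interval of $\alpha$ of length at least $c\sqrt\lambda$. The density of $\alpha$ is at least $\eta_1/2$. On this interval, $\rho^+\in[10\lambda,20\lambda]$, so $\phi(\lambda/\rho^+)\in[-1/5,-1/20]$. The other two terms of $\xi$ are $O(\lambda_0/\eta_1)$. This proves (16).

Define $\Psi$ by $\Psi(-\infty)=0$ and the following derivative. The function $\Psi'$ vanishes outside $[-K,D]$, equals $1$ at $-D$, and is linear on $[-K,-D]$ and on $[-D,D]$. Then $0\le\Psi\le K$, $\Psi''\le2/K$ and $|\Psi''|\le1/D$. On $(-D,D)$, we have $\Psi''=-1/(2D)$.

Taylor's formula, (16) and Lemma 4.1(3) give
$$\mathbb E\Psi(Z^+)-\Psi(Z)\le\Psi'(Z)\,\mathbb E\xi+\frac{C_1}K\big(\chi(\lambda/\rho)+\sqrt\lambda\,V\big)-\frac{c\sqrt\lambda}D\mathbf 1\{\lambda\text{-critical}\},$$
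$$\mathbb E[V^+\Psi'(Z^+)]-V\Psi'(Z)\le\Psi'(Z)(\mathbb EV^+-V)+\frac{CV}D .$$
Consider the potential
$$\Phi=\Psi(Z)+\delta\lambda V\Psi'(Z)+\frac{C_1}K\chi(\lambda/\rho).$$
By Lemma 4.1(2), the terms multiplying $\Psi'(Z)\ge0$ in its drift have nonpositive sum. Therefore
$$\mathbb E\Phi^+-\Phi\le C\sqrt\lambda\,V\Big(\frac1K+\frac{\sqrt\lambda}D\Big)-\frac{c\sqrt\lambda}D\mathbf 1\{\lambda\text{-critical}\}.$$

Both $\Psi$ and $\Psi'$ vanish below $-K$. So $\Phi$ is Lipschitz in $y(\lambda)$, including at $y(\lambda)=0$, with constant $e^Kn^{O(1)}=\zeta^{-1/2}n^{O(1)}$. An error of size $5\zeta$ changes it negligibly, and (13) applies.

Now sum up to $\tau$, using (14), $\lambda\ge1/n$ and $\Phi(y_0)\le K+n^{a_1}+1$. We obtain
$$\mathbb E\#\{\lambda\text{-critical times}\}\le C\big(q/Q+\sqrt{\lambda_0}\big)N+o(N),$$
with $C$ absolute. There are at most $k$ low eigenvalues. Choose $\lambda_0$ small in terms of $k$, and later $Q$ large in terms of $k$ and $q$. Then (15) gives $\mathbb E\tau\le N/4$. Hence $\tau<N$ with probability at least $3/4$.

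**Step 6: High coordinates.** Suppose $\tau<\min\{\sigma,N\}$. At time $\tau$, all low and middle coordinates are at most $1/P$, and $W\in[\eta_1,8/9]$. If the high coordinates are also at most $1/P$, the state is clean.

Otherwise, choose a high $\lambda$ with $y_\tau(\lambda)>1/P$, and let $\Phi=(y(1)/y(\lambda))^p$. Then $\Phi(y_\tau)\le P^{2p}$, and Lemma 4.2 gives $\mathbb E\Phi^+\le(1-c/n)\Phi$. Stop also when $\Phi$ exceeds $P^{3p}$. Before this time, $y(\lambda)\ge N^{-2}P^{-3}$, so (13) applies.

An additional stop before $\sigma$ requires $\Phi(y_t^+)\ge P^{3p}/2$. By the maximal inequality for nonnegative supermartingales, this has probability $O(P^{-p})$. On the other hand, $\Phi\ge1$ before $\sigma$, since $y(1)\ge N^{-2}$ and $y(\lambda)\le N^{-4}$. The probability of $N$ further steps with neither stop is therefore at most $P^{2p}e^{-cN/n}$ plus a negligible term. Thus, with conditional probability $1-o(1)$, we have $\sigma\le\tau+N<2N$.

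Altogether, with probability at least $3/4-o(1)$, either a clean state is visited or $\sigma<2N$. Failure has probability $o(1)$. So a clean state, a good point or a takeover without failure occurs with probability at least $1/2$. Multiplying by the probability in Step 1 proves the lemma, with $b'$ independent of $q$ and $Q$. ∎

### C.4 Conclusion

**Proof of Proposition C.1.** Apply Lemma C.2, and then Lemma C.3 at most $k$ times. A good point or a clean state is reached within $n^{C(k)}$ steps, with probability at least $n^{-C(k)}$. Good points were handled in Section C.1.

At a clean state, in the original scale of $A$, we have $c\Lambda\le\rho\le3\Lambda/2$. For a small constant $c'$, the next step therefore satisfies $|1-\alpha\Lambda|\le c'P^{-1/2}$ with probability at least $cP^{-1/2}$. This step multiplies the other coordinates by at most $3n$. The curvature at the new point is at most
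$$Cc'^2/P+Ckn^2/P^2+\text{negligible}\le1/P .$$
So the new point is favorable. Choosing $b$ large in terms of $k$ completes the proof. ∎

**Proof of Theorem 2.** Take $q=4b+2$. Run each epoch until a favorable point is visited or $n^b$ steps have passed. At a productive point, take one more step. An epoch then has at most $2n^b$ steps.

By (9), $P\le\gamma^{-1/10}\le\Delta$. Consider the nonnegative, nonincreasing quantity
$$F=f-\inf f+\Delta\,\mathbf 1\{\text{no terminal point so far}\}.$$
By Proposition C.1 and Lemma 2.1, its expected decrease during an epoch is at least
$$n^{-b}P^{-1/2}\cdot\frac P{50}=\frac{n^{b+1}}{50}.$$
The length of the epoch is thus at most $100/n$ times this expected decrease.

The number $n$ may vary between epochs, but (9) always gives $1/n\le\gamma^{c_k}$, where $c_k=Q^{-k-1}$. Initially $F\le2\Delta$. Summing over epochs yields
$$\mathbb ET_\varepsilon\le200\,\gamma^{c_k}\Delta$$
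for all $\gamma$ below a constant depending on $k$. The classical bound covers the remaining values of $\gamma$. Undoing the normalization proves the theorem. ∎
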